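# Protecting query privacy without knowing the prior: the sample cost of differentially private *k*-anonymity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A client of a location-based service (LBS) can hide its query interest among $k-1$ dummies. Differentially private $k$-anonymity (DP$k$A) asks that the $k$ posterior probabilities differ by a factor of at most $e^\epsilon$. Wang et al. minimize $\epsilon$ by linear programming when the client knows the prior exactly and every $k$-set may be reported. This paper removes both requirements. The client only needs fresh independent samples of the prior, hidden from the provider, and the permitted reports may be the bases of any matroid. For each $\eta>0$, one mechanism comes within $\eta$ of the optimal $\epsilon$ for all priors simultaneously and for every report. Its sample bound does not depend on the number of query interests. When every $k$-set is permitted and there are more than $k$ interests, we determine the optimal high-probability sample cost, including its leading constant, as $k\to\infty$ with $\eta$ bounded. On the priors that admit 0-DP$k$A, this cost is
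$$(1+o(1))\,\frac{k\ln k}{1-(1+\eta)e^{-\eta}}.$$

**Keywords** $k$-Anonymity · Query privacy · Location-based service · Sample complexity · Matroid

## 1 Introduction

An LBS query tells the provider what its sender is looking for, and an interest such as a clinic or a lawyer may be sensitive. A client can protect this *query privacy* without a trusted server by reporting $k$ different interests, one of which is real. The protection is meaningful only if a provider who knows the popularity of each interest cannot single out the real one.

Wang, Cai, Li, Yang, Li and Gao [16] formalize this requirement as $\epsilon$-DP$k$A. They prove that $\epsilon=0$ is achievable exactly when no interest has prior probability above $1/k$. For other priors $p$, they compute the optimal privacy budget $\epsilon^*(p)$ by a linear program. Their mechanisms take the whole of $p$ as input. It is the provider, however, who holds the query log. Estimating $p$ first is not a satisfactory remedy. DP$k$A bounds ratios, and estimating every probability within a small factor takes at least order $1/\min_j p_j$ samples. DP$k$A also constrains every report, including those produced after a poor estimate.

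In this paper, we show that the client need not learn the prior. It places its real interest in a pool and adds samples greedily until the pool splits into $t$ permitted reports. It then shuffles the pool, splits it, and sends the report containing the real entry. We bound the posterior for every possible pool, however atypical, so the privacy guarantee has no failure probability. The sample bound depends on $p$ only through its *strength* $\sigma(p)\leqslant 1/k$, which equals $1/k$ exactly when 0-DP$k$A is achievable.

Our contributions are listed below. They concern a single query, served with fresh independent samples of $p$ that the provider does not see. Put $\psi(x)=1-(1+x)e^{-x}$.

- For every matroid of permitted reports and every $0<\eta\leqslant1$, one mechanism achieves $(\epsilon^*(p)+\eta)$-DP$k$A for all priors. It uses at most $(8+O(\eta))\ln k/(\sigma(p)\eta^2)$ samples on average (Theorems 1 and 3).
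- Letting $\eta\to0$ gives a closed formula for $\epsilon^*(p)$ on every matroid. It contains both the $1/k$ criterion and the value of the linear program of [16] (Theorem 2).
- In the setting of [16], the optimal high-probability sample cost of this guarantee, on priors of strength at least $s$, is $(1+o(1))\ln k/(s\psi(\eta))$ as $k\to\infty$. This holds uniformly in $s$, in bounded $\eta$, and in the number of interests (Theorem 4).
- In the same setting, our expected cost is optimal up to a constant factor when $k^{-1/3}\leqslant\eta\leqslant1/8$ (Theorem 5). Over all matroids, the constant 8 is optimal for the high-probability cost as $k\to\infty$ and then $\eta\to0$ (Theorem 6).

Section 2 collects background, and Section 3 defines prior-free DP$k$A. Section 4 presents and analyzes the mechanism. Section 5 proves the lower bounds. Section 6 discusses related work, and Section 7 concludes.

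## 2 Preliminary

This section recalls DP$k$A and the matroid facts we use. It then fixes the adversary model and the notation.

### 2.1 Differentially private *k*-anonymity

Let $I$ be a finite set of query interests and let $k\geqslant2$. The permitted reports are the bases of a loopless matroid on $I$ with rank function $r$ and $r(I)=k$. The setting of [16] is the *unconstrained case* $r(A)=\min\{|A|,k\}$, with $|I|>k$. Other matroids express diversity rules, such as a limit on the number of interests from each category of a taxonomy.

A *prior* is a distribution $p$ on $I$ whose support contains a basis. Without this condition no finite privacy budget is achievable. The real interest is $X\sim p$. A mechanism reports a basis $S\ni X$ with probability $Q(S\mid X)$.

**Definition 1** (DP$k$A [16]) $Q$ satisfies $\epsilon$-DP$k$A under $p$ if, for every basis $S$ and all $j,j'\in S$,
$$p_jQ(S\mid j)\leqslant e^\epsilon p_{j'}Q(S\mid j').$$
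The infimum of the achievable $\epsilon$ is denoted $\epsilon^*(p)$.

### 2.2 Matroids

The weighted *fractional arboricity* and *strength* (see [3]) are
$$\rho(p)=\max_{A\neq\emptyset}\frac{p(A)}{r(A)},\qquad \sigma(p)=\min_{r(A)<k}\frac{1-p(A)}{k-r(A)}.$$
They satisfy $0<\sigma\leqslant1/k\leqslant\rho$.

A *family* is a finite list of interests, with repetitions allowed. Its size counts repetitions, and its rank is that of the set of interests occurring in it.

**Definition 2** (Admissible family) For a given integer $t$, a family is *admissible* if each subfamily $A$ satisfies $|A|\leqslant t\,r(A)$.

We use the matroid partition and union theorems, treating repeated interests as parallel elements.

**Fact 1** ([4]; [13, Chapter 42]) *A family is admissible iff it can be split into $t$ independent sets, none containing a repetition. The admissible subfamilies of any family are the independent sets of a matroid.*

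In particular, an admissible family of size $tk$ splits into $t$ bases. Also, scanning a family greedily yields an admissible subfamily of maximum size.

### 2.3 Adversary model

As in [16], the provider knows $p$ and the mechanism, and it observes $S$. The client does not know $p$. It may draw samples $Y_1,Y_2,\dots\sim p$, independent of each other and of $X$. These samples and the client's coins are hidden from the provider and are not reused. Proposition 1 shows that the samples must be hidden. A client who does know $p$ can generate them itself.

### 2.4 Notation and description

**Table 1** Notation

| Notation | Description |
|---|---|
| $N$ | the number of samples drawn |
| $t$, $K=tk$ | the number of bases in the pool, and the pool size |
| $\eta$, $\bar\eta$ | the allowed excess over $\epsilon^*(p)$, and $\min\{\eta,1\}$ |
| $J(y)$ | $y-1-\ln y$ |
| $b$ | the root $b>1$ of $tJ(b)=\ln k$ |
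| $\xi$ | $\sqrt{2\ln k/t}$ |
| $\psi(x)$ | $1-(1+x)e^{-x}=e^{-x}J(e^x)$ |

Since $J(e^x)\geqslant x^2/2$ for $x\geqslant0$, we have $\ln b\leqslant\xi$. The function $\psi(x)/x^2=\int_0^1ye^{-xy}\,dy$ is decreasing and tends to $1/2$ at $0$.

## 3 Prior-free differentially private *k*-anonymity

We first define what it means to compete with a client who knows the prior. We then bound what such a client can achieve.

### 3.1 Problem definition

**Definition 3** (Competitive mechanism) A *prior-free mechanism* is a randomized procedure, not depending on $p$, that receives $X$, reads samples until it decides to stop, and reports a basis containing $X$. It must stop almost surely under every prior. Averaging over the samples gives a mechanism $Q_p$. The procedure is *$\eta$-competitive* if $Q_p$ satisfies $(\epsilon^*(p)+\eta)$-DP$k$A under $p$ for every prior $p$.

The number of samples cannot be bounded with certainty (Proposition 1), so we measure it with high probability.

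**Definition 4** (Sample cost) Let $0<s\leqslant1/k$. An $\eta$-competitive mechanism has *sample cost at most $m$ at strength $s$* if
$$\Pr(N>m\mid X=j)\leqslant\bar\eta/\sqrt{\ln k}$$
for every prior with $\sigma(p)\geqslant s$ and every $j$ with $p_j>0$.

This exceptional probability concerns the number of samples only. Privacy is required without exception.

### 3.2 A necessary condition

**Lemma 1** *For every prior, $\epsilon^*(p)\geqslant\ln(\rho(p)/\sigma(p))$.*

*Proof* Suppose $Q$ satisfies $\epsilon$-DP$k$A. Let $M_S$ and $m_S$ be the largest and smallest values of $p_jQ(S\mid j)$ over $j\in S$. A basis has at most $r(A)$ elements in $A$ and at least $k-r(A)$ outside it. Hence
$$p(A)\leqslant r(A)\sum_SM_S,\qquad 1-p(A)\geqslant(k-r(A))\sum_Sm_S.$$
Thus $\rho\leqslant\sum_SM_S\leqslant e^\epsilon\sum_Sm_S\leqslant e^\epsilon\sigma$. □

## 4 A mechanism for prior-free differentially private *k*-anonymity

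This section gives the mechanism, expresses its posterior as an integral, and bounds that integral. The optimal budget and the choice of $t$ follow.

### 4.1 The greedy pool

Consider the unconstrained case with $k=2$ and $t=3$. A family is then admissible if it has at most six entries and no interest occurs more than three times. Suppose the real interest is 1 and the samples are $2,1,1,1,3,2$. The fourth sample is discarded, and the pool becomes $1,2,1,1,3,2$. It splits into $\{1,2\},\{1,2\},\{1,3\}$. After shuffling, the real entry is equally likely to be any copy of 1. The report is therefore $\{1,2\}$ with probability $2/3$ and $\{1,3\}$ with probability $1/3$.

**Algorithm 1** *GreedyPool*

**Input:** real interest $X$, integer $t\geqslant3$, access to samples
**Output:** a basis containing $X$

1. Start a pool with the single entry $X$.
2. While the pool has fewer than $K=tk$ entries, draw a sample, and add it if the pool stays admissible.
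3. Shuffle the pool uniformly into $g=(g_1,\dots,g_K)$. Let $L$ be the position of the entry from line 1.
4. Split the positions into $t$ parts, each carrying a basis, by a fixed rule that depends only on $g$.
5. Report the interests in the part $B$ that contains $L$.

The family consisting of $t$ copies of a basis in the support of $p$ is admissible. By the exchange property in Fact 1, an incomplete pool therefore accepts some interest of positive probability. So the algorithm stops almost surely.

Lines 2 and 4 can use Edmonds' partition algorithm [4]. In the unconstrained case, line 2 only needs counters. Line 4 then lists equal interests consecutively and deals the positions cyclically to the $t$ parts.

### 4.2 The posterior given the pool

Fix a value of $g$ that has positive probability. A set $A\subseteq[K]$ of positions is *tight* if $|A|=t\,r(A)$. It *spans* $j\in I$ if $r(A+j)=r(A)$, where $A+j$ denotes $A$ with a new entry $j$.

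**Lemma 2** *The positions can be partitioned into layers, and the layers cut into $k$ groups of size $t$ in total, with the following properties.*

*(a) For each $j\in I$ there is a nonempty union of layers $C_j$ such that, for all $A\subseteq[K]$, the family $A+j$ is admissible iff $C_j\not\subseteq A$.*

*(b) Let $\Gamma_j\subseteq[k]$ be the set of groups in $C_j$. For $U\subseteq[k]$, the set $F_U=\{j:\Gamma_j\subseteq U\}$ has rank at most $|U|$.*

*(c) Each part in line 4 contains exactly $|D|/t$ positions of each layer $D$.*

*(d) In the unconstrained case, if $j$ occurs $t$ times in $g$, then its copies form a group and $C_j$ is this group. Otherwise $C_j=[K]$.*

*Proof* For tight $A,A'$, admissibility and submodularity give
$$|A|+|A'|\leqslant t\,r(A\cup A')+t\,r(A\cap A')\leqslant t\,r(A)+t\,r(A')=|A|+|A'|.$$
So $A\cup A'$ and $A\cap A'$ are tight. If $A$ and $A'$ both span $j$, then
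$$r((A\cap A')+j)\leqslant r(A)+r(A')-r(A\cup A')=r(A\cap A').$$
Since $[K]$ is tight and spans $j$, there is a smallest tight set $C_j$ spanning $j$. It is nonempty because $j$ is not a loop.

Take a maximal chain $\emptyset=T_0\subset\dots\subset T_d=[K]$ of tight sets, and let the layers be the sets $T_l\setminus T_{l-1}$. Their sizes are multiples of $t$, and we cut them into groups of size $t$ arbitrarily. For tight $A$, the set $(A\cap T_l)\cup T_{l-1}$ is tight, so it equals $T_{l-1}$ or $T_l$. Hence every tight set is a union of layers.

(a) The family $A+j$ is inadmissible iff some $A'\subseteq A$ has $|A'|+1>t\,r(A'+j)$. As $|A'|\leqslant t\,r(A')\leqslant t\,r(A'+j)$, this says that $A'$ is tight and spans $j$. Such an $A'$ exists iff $C_j\subseteq A$.

(b) The union of the $C_j$ over $j\in F_U$ is tight, spans $F_U$, and has size at most $t|U|$.

(c) Each of the $t$ parts meets $T_l$ in at most $r(T_l)=|T_l|/t$ positions. Equality must hold for all of them.

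(d) A tight set $A\neq[K]$ has rank below $k$. It thus consists of $r(A)$ interests occurring $t$ times each, and it spans only these. Conversely, $t$ copies of one interest form a tight set of size $t$, which must be a single group. □

Define
$$f(z)=\sum_{j\in I}p_j\max_{\gamma\in\Gamma_j}z_\gamma,\qquad z\in(0,\infty)^k.$$
Let $X,Y_1,Y_2,\dots$ arrive at the successive times of an independent Poisson process of rate 1. Let $u_i$ be the arrival time of the entry at position $i$, and let $z_\gamma$ be the largest $u_i$ in group $\gamma$. We write $\mathbb E_g$ for expectation given $g$.

**Lemma 3** *Given $g$, the vector $z$ has density proportional to $e^{-f(z)}\prod_\gamma z_\gamma^{t-1}$. If position $i\in B$ lies in group $\gamma$, then*
$$\Pr(L=i\mid g,B)=\pi_\gamma:=(t-1)\,\mathbb E_g[1/z_\gamma].$$

*Proof* The sequence $X,Y_1,Y_2,\dots$ is i.i.d., and an empty pool accepts every interest. So line 1 is just the first greedy step.

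When the pool consists of the entries at positions $A$, acceptable entries arrive at rate $p\{j:C_j\not\subseteq A\}$, by Lemma 2(a). The integral of this rate over time is $\sum_jp_j\max_{i\in C_j}u_i=f(z)$. Every arrival order of $g$ is feasible, because subfamilies of $g$ are admissible. Hence $(g,u)$ has joint density
$$\frac1{K!}\prod_{i=1}^Kp_{g_i}\cdot e^{-f(z)}.$$
Taking the maximum of $t$ positive coordinates turns Lebesgue measure into $tz^{t-1}dz$. This proves the first claim.

We have $L=i$ iff $u_i$ is the smallest coordinate. Adding $y$ to all coordinates increases $f$ by $y$, and $\int_0^\infty e^{-y}dy=1$. So the integral of $e^{-f}$ over $\{L=i\}$ equals its integral over the face $u_i=0$ of the orthant. On that face, group $\gamma$ contributes $(t-1)z_\gamma^{t-2}$ instead of $tz_\gamma^{t-1}$. Thus $\Pr(L=i\mid g)=\pi_\gamma/t$.

The density of $u$ is symmetric within each layer, so this probability is constant on layers. By Lemma 2(c), each part contains $L$ with probability $1/t$. Dividing gives the second claim. □

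### 4.3 Bounding the posterior

The next lemma holds for every $g$. This is why the mechanism has no failure event.

**Lemma 4** *Put $\nu=\sigma(1-1/b)$. Then, for every integer $1\leqslant q\leqslant t-1$,*
$$\sum_\gamma\mathbb E_g e^{\nu z_\gamma}\leqslant e^{\nu tb/\sigma},\qquad \sum_\gamma\mathbb E_g z_\gamma^{-q}\leqslant\frac{k\rho^q}{(t-1)(t-2)\cdots(t-q)}.$$

*Proof* Suppose the coordinates of $z$ are distinct, and let $U$ index the $l$ smallest ones. The maximum over $\Gamma_j$ is attained in $U$ iff $\Gamma_j\subseteq U$. By Lemma 2(b),
$$\sum_{\gamma\in U}\partial_\gamma f=p(F_U)\leqslant\rho l,\qquad \sum_{\gamma\notin U}\partial_\gamma f=1-p(F_U)\geqslant\sigma(k-l).$$
Summation by parts gives, for $q\geqslant0$,
$$\sum_\gamma z_\gamma^{-q}\partial_\gamma f\leqslant\rho\sum_\gamma z_\gamma^{-q},\qquad \sum_\gamma z_\gamma^{q}\partial_\gamma f\geqslant\sigma\sum_\gamma z_\gamma^{q}.\tag{1}$$
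In particular $f(z)=\sum_\gamma z_\gamma\partial_\gamma f\geqslant\sigma\sum_\gamma z_\gamma$, so the density decays exponentially. Since $f$ is Lipschitz, integration by parts gives
$$\mathbb E_g[z_\gamma^q\,\partial_\gamma f]=(t-1+q)\,\mathbb E_g[z_\gamma^{q-1}]\qquad\text{for } q>-(t-1).\tag{2}$$

Put $\mu_q=\sum_\gamma\mathbb E_gz_\gamma^q$, so that $\mu_0=k$. By (1) and (2), $(t-1-l)\mu_{-l-1}\leqslant\rho\mu_{-l}$ for $0\leqslant l\leqslant t-2$. Iterating proves the second bound.

Likewise $\sigma\mu_q\leqslant(t-1+q)\mu_{q-1}$ for all $q\geqslant1$, so $\mu_q\leqslant k\,t(t+1)\cdots(t+q-1)/\sigma^q$. Summing the exponential series,
$$\sum_\gamma\mathbb E_ge^{\nu z_\gamma}\leqslant k(1-\nu/\sigma)^{-t}=kb^t=e^{t(b-1)}=e^{\nu tb/\sigma}.\qquad\square$$

**Theorem 1** *For every matroid, every prior and every $t\geqslant3$, Algorithm 1 has the following properties. In (a)–(c), $S$ is any report of positive probability and $j\in S$.*

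*(a) $\Pr(X=j\mid S)\geqslant(1-1/t)\,\sigma/b$.*

*(b) If $t\geqslant18\ln k$, then $\Pr(X=j\mid S)\leqslant\rho\,e^{\xi+1.2\xi^2}$, and the mechanism satisfies $\epsilon$-DP$k$A with $\epsilon=\ln(\rho/\sigma)+2\xi+2\xi^2$.*

*(c) In the unconstrained case, $\Pr(X=j\mid S)\leqslant\rho/(1-(t-1)^{-1/2})$.*

*(d) For every $j$ with $p_j>0$ and every $\kappa>0$,*
$$\mathbb E[N\mid X=j]\leqslant\frac{tb}\sigma,\qquad \Pr\Big(N>(1+\kappa)\frac{tb}\sigma\,\Big|\,X=j\Big)\leqslant k^{-\kappa/\min\{1,\ln b\}}.$$

*Proof* The report is a function of $(g,B)$, and each of its interests occupies exactly one position of $B$. By Lemma 3, it suffices to prove the posterior bounds for every $\pi=\pi_\gamma$.

(a) Lemma 4 and Jensen's inequality give $\mathbb E_gz_\gamma\leqslant tb/\sigma$. By Jensen's inequality again, $\pi\geqslant(t-1)/\mathbb E_gz_\gamma$.

(b) Here $\xi\leqslant1/3$, $t\geqslant13$ and $1/t\leqslant0.73\,\xi^2\leqslant\xi/3$. Take $q=\lceil t\xi\rceil$, so that $t-q\geqslant t(1-4\xi/3)>0$. Jensen's inequality and Lemma 4 give
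$$(\pi/\rho)^q\leqslant k\prod_{l=0}^{q-1}\frac{t-1}{t-1-l}\leqslant k\exp\frac{q(q-1)}{2(t-q)}.$$
Therefore
$$\ln\frac\pi\rho\leqslant\frac\xi2+\frac{\xi}{2(1-4\xi/3)}\leqslant\xi+1.2\xi^2.$$
The value of $\epsilon$ follows from (a), since $\ln b\leqslant\xi$ and $-\ln(1-1/t)\leqslant1/(t-1)\leqslant0.8\xi^2$.

(c) By Lemma 2(d), $f(z)=\sum_\gamma c_\gamma z_\gamma+c\max z$ with $0\leqslant c_\gamma\leqslant\rho$ and $c\geqslant0$. Let $E$ be the event that $z_\gamma$ is the largest coordinate. Then $\partial_\gamma f=c_\gamma+c\mathbf 1_E$, and (2) with $q=0$ gives $\pi=c_\gamma+c\Pr(E\mid g)$.

The function $f$ is homogeneous of degree 1. In polar coordinates, $f(z)$ therefore has the Gamma$(K,1)$ law and is independent of $z/f(z)$, hence of $E$. On $E$ we have $z_\gamma\geqslant f(z)$. Also $K-1\geqslant k(t-1)\geqslant(t-1)/\rho$. Thus
$$c\,\mathbb E_g[\mathbf 1_E/z_\gamma]\leqslant\frac{\pi-c_\gamma}{K-1}\leqslant\frac{\rho(\pi-c_\gamma)}{t-1}.$$
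Now Jensen's inequality and (2) with $q=-1$ yield
$$\frac{t-2}{t-1}\pi^2\leqslant(t-1)(t-2)\,\mathbb E_gz_\gamma^{-2}\leqslant c_\gamma\pi+\rho(\pi-c_\gamma).$$
We may assume $\pi>\rho$. The right side then increases with $c_\gamma$, so it is at most $\pi^2-(\pi-\rho)^2$. Hence $\pi-\rho\leqslant\pi/\sqrt{t-1}$, which is the claim.

(d) Let $N'$ be the number of terms of $Y_1,Y_2,\dots$ needed to fill an initially empty pool. The greedy rule finds an admissible subfamily of maximum size, so $N\leqslant N'$. Moreover, $N'$ is independent of $X$ and has the law of $N+1$.

In the construction of Lemma 3, $\max z$ is a sum of $N+1$ unit exponential variables that are independent of $N$. Averaging Lemma 4 over $g$,
$$\mathbb Ee^{\nu N'}\leqslant\mathbb E(1-\nu)^{-N'}=\mathbb Ee^{\nu\max z}\leqslant e^{\nu tb/\sigma}.$$
Jensen's inequality bounds the mean. Markov's inequality bounds the tail by $e^{-\kappa t(b-1)}$. Finally, $\ln k=tJ(b)\leqslant t(b-1)\min\{1,\ln b\}$. □

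### 4.4 Approaching the optimal privacy budget

**Theorem 2** *For every matroid and every prior, $\epsilon^*(p)=\ln(\rho(p)/\sigma(p))$, and this budget is attained. In the unconstrained case, with $p_1\geqslant p_2\geqslant\cdots$,*
$$e^{\epsilon^*(p)}=\max\{p_1,1/k\}\cdot\max_{0\leqslant i<k}\frac{k-i}{1-p_1-\dots-p_i}.\tag{3}$$

*Proof* Lemma 1 is the lower bound. For fixed $p$, the mechanisms $Q_p$ of Algorithm 1 lie in a compact set. By Theorem 1(b), any limit point as $t\to\infty$ satisfies Definition 1 with $e^\epsilon=\rho/\sigma$. Substituting $r(A)=\min\{|A|,k\}$ gives (3). □

The right side of (3) equals 1 iff $p_1\leqslant1/k$. This is the criterion of [16].

**Theorem 3** *In each case below there is a choice of $t$, depending only on $k$ and $\eta$, that makes Algorithm 1 $\eta$-competitive.*

*(a) For every matroid and $0<\eta\leqslant1$, one can have $tb\leqslant(8+O(\eta))\ln k/\eta^2$, with an absolute implied constant.*

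*(b) Fix $\eta_0>0$. In the unconstrained case, as $k\to\infty$, one can have $tb\leqslant(1+o(1))\ln k/\psi(\eta)$, uniformly for $0<\eta\leqslant\eta_0$.*

*In both cases $\mathbb E[N\mid X]\leqslant tb/\sigma(p)$, and the sample cost at every strength $s$ is at most $(1+1/\sqrt{\ln k})\,tb/s$.*

*Proof* (a) Take $t=\lceil8(1+\eta)^2\ln k/\eta^2\rceil$. Then $\xi\leqslant\eta/(2+2\eta)\leqslant1/4$, so $2\xi+2\xi^2\leqslant\eta$ and $b\leqslant e^{\eta/2}$. Apply Theorems 1(b) and 2.

(b) Put $\eta'=(1-(\ln k)^{-1/4})\eta$ and $t=\lceil\ln k/J(e^{\eta'})\rceil$. Then $b\leqslant e^{\eta'}$ and $t\geqslant2e^{-\eta_0}\ln k/\eta^2\to\infty$. By Theorem 1(a) and (c), the excess over $\epsilon^*(p)$ is at most
$$\eta'+O(t^{-1/2})=\eta'+O(\eta/\sqrt{\ln k}).$$
This is at most $\eta$ for large $k$. Also $tb\leqslant(1+o(1))\ln k/\psi(\eta')$, and $\psi(\eta')\geqslant(\eta'/\eta)^2\psi(\eta)$.

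In both cases $\ln b\leqslant\eta$. Theorem 1(d) gives the mean. With $\kappa=1/\sqrt{\ln k}$, it bounds the tail by $e^{-\sqrt{\ln k}/\bar\eta}\leqslant\bar\eta/\sqrt{\ln k}$. □

## 5 Optimality of the sample cost

We now compare Algorithm 1 with all competitive mechanisms. Among many equally popular interests, we plant one that is somewhat less popular. A competitive mechanism must omit that interest noticeably often, and so must draw enough samples to find it.

### 5.1 Two tools

We describe priors by weights, which are divided by their total.

**Lemma 5** *In the unconstrained case, let $p$ be given by positive weights $w_0,\dots,w_k$ on $k+1$ interests, with total $W$. Suppose that $w_0=\max_jw_j\geqslant\tau>0$, and that any $l+1$ of the weights sum to at least $l\tau$, for $1\leqslant l\leqslant k$. Then $\sigma(p)\geqslant\tau/W$. An $\eta$-competitive mechanism reports all but one of these interests, and*
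$$\Pr(j\in S\mid X=0)\leqslant e^\eta w_j/\tau.$$

*Proof* The bound on $\sigma$ follows from its definition. If $p_0\geqslant1/k$, Theorem 2 gives $e^{\epsilon^*}\leqslant w_0/\tau$. Otherwise $e^{\epsilon^*}=1\leqslant w_0/\tau$. A finite budget forbids reporting an interest of probability zero. Finally, sum the inequality $w_0Q_p(S\mid0)\leqslant e^{\epsilon^*+\eta}w_jQ_p(S\mid j)$ over all $S$ containing $0$ and $j$. □

**Lemma 6** *Fix weights on $I$ and a set $A$ of weight 1. Multiply the weights in $A$ by $y>0$, and let $W_y$ be the new total and $P_y$ the resulting distribution. For $\theta>0$ and $0<\alpha<1$, put*
$$v=\theta^{1/(1-\alpha)},\qquad\Delta_\alpha(\theta)=\alpha+(1-\alpha)v-\theta.$$
*Every event $E$ determined by $m$ independent samples and independent coins satisfies*
$$P_\theta(E)\leqslant P_1(E)^\alpha P_v(E)^{1-\alpha}\exp\big(m\Delta_\alpha(\theta)/W_\theta\big).$$
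*For real $\lambda$, $\Delta_\alpha(e^{-\lambda})/\alpha\to\psi(\lambda)$ as $\alpha\to0$. For $\lambda>0$, $\Delta_\alpha(e^{-\lambda})\leqslant\alpha\psi(\lambda)/(1-\alpha)$.*

*Proof* For each $j$,
$$P_\theta(j)=P_1(j)^\alpha P_v(j)^{1-\alpha}\,W_1^\alpha W_v^{1-\alpha}/W_\theta.$$
Also $W_1^\alpha W_v^{1-\alpha}\leqslant\alpha W_1+(1-\alpha)W_v=W_\theta+\Delta_\alpha(\theta)$. Multiply over the samples and apply Hölder's inequality.

For $\theta=e^{-\lambda}$ we have $v=\theta e^{-x}$ with $x=\lambda\alpha/(1-\alpha)$. Expanding $e^{-x}$ gives the limit. For $\lambda>0$, the bound $e^{-x}\leqslant1-x+x^2/2$ gives
$$\Delta_\alpha(\theta)\leqslant\alpha\psi(\lambda)+\frac{\alpha^2}{1-\alpha}\cdot\frac{\theta\lambda^2}2.$$
It remains to note that $\theta\lambda^2/2\leqslant\psi(\lambda)$. □

### 5.2 The unconstrained case

**Theorem 4** *Fix $\eta_0>0$. In the unconstrained case, the least sample cost at strength $s$ of an $\eta$-competitive mechanism is*
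$$(1+o(1))\,\frac{\ln k}{s\,\big(1-(1+\eta)e^{-\eta}\big)}\qquad(k\to\infty),$$
*uniformly in $|I|>k$, $0<s\leqslant1/k$ and $0<\eta\leqslant\eta_0$. Algorithm 1 attains this cost without knowing $s$.*

*Proof* Theorem 3(b) is the upper bound. For the lower bound, take an $\eta$-competitive mechanism of cost at most $m$, where we may assume $m$ is an integer. Put $\alpha=4/\sqrt{\ln k}$, which is at most $1/2$ for large $k$. Put $\theta=e^{-(1+\alpha)\eta}$ and $v=\theta^{1/(1-\alpha)}\geqslant\theta^2$.

For $a\in\{1,\dots,k-1\}$ and $y\in\{v,\theta,1\}$, let $P^a_y$ be the prior on $\{0,\dots,k\}$ with weights
$$w_0=1/s-k+1\geqslant1,\qquad w_a=y,\qquad w_k=1-\theta,\qquad w_j=1\ \text{ otherwise}.$$
Lemma 5 applies with $\tau=\min\{1,y+1-\theta\}\geqslant3/4$. We condition on $X=0$ throughout. The events
$$E_a=\big\{N\leqslant m,\ S=\{0,\dots,k\}\setminus\{a\}\big\}$$
are disjoint, and they depend only on the first $m$ samples and the coins.

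For $y=\theta$, the total weight is $1/s$ and $\tau=1$, so the strength is at least $s$. Lemma 5 and Definition 4 give
$$P^a_\theta(E_a)\geqslant1-e^{-\alpha\eta}-\alpha\bar\eta/4\geqslant\alpha\bar\eta/2.$$
For all three values of $y$, Lemma 5 and $1-\theta\leqslant3\eta/2$ give
$$P^a_y(k\in S)\leqslant\min\{1,\,2\eta e^\eta\}\leqslant6\bar\eta.$$
Each $E_a$ implies $k\in S$, so $P^a_v(E_a)\leqslant6\bar\eta$. The prior $P^a_1$ does not depend on $a$, so some $a$ has $P_1^a(E_a)\leqslant6\bar\eta/(k-1)$.

Apply Lemma 6 to this $a$, and use $\psi((1+\alpha)\eta)\leqslant(1+\alpha)^2\psi(\eta)$. We obtain
$$\frac{\alpha\bar\eta}2\leqslant6\bar\eta\,(k-1)^{-\alpha}\exp\Big(\frac{\alpha(1+\alpha)^2}{1-\alpha}\,ms\psi(\eta)\Big).$$
The factor $\bar\eta$ cancels, leaving
$$ms\psi(\eta)\geqslant\frac{1-\alpha}{(1+\alpha)^2}\Big(\ln(k-1)-\frac1\alpha\ln\frac{12}\alpha\Big)=(1-o(1))\ln k.\qquad\square$$

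At $s=1/k$, the cost is about $2k\ln k/\eta^2$ for small $\eta$. As $\eta$ grows, it approaches the coupon collector value $k\ln k$. The next theorem shows that the expected cost has the same order.

**Theorem 5** *In the unconstrained case, let $|I|>k$, $k^{-1/3}\leqslant\eta\leqslant1/8$ and $0<s\leqslant1/k$. For every $\eta$-competitive mechanism there are a prior with $\sigma(p)\geqslant s$ and an interest $j$ in its support such that*
$$\mathbb E[N\mid X=j]\geqslant\frac{\ln k}{648\,s\eta^2}.$$

*Proof* Put $h=\lfloor1/(4\eta)\rfloor\geqslant2$ and $\theta=1-1/h$. For $H\subseteq\{1,\dots,k\}$, let $P_H$ give weight $1/s-k+1$ to interest $0$, weight $\theta$ to each member of $H$, and weight 1 to the rest of $\{1,\dots,k\}$. Condition on $X=0$.

If $|H|=h$, the total weight is $1/s$ and Lemma 5 applies with $\tau=1$. Each $a\in H$ is thus omitted with probability at least $1-e^\eta\theta\geqslant1/h-2\eta\geqslant1/(2h)$.

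Let $\mu$ be the largest mean of $N$ under these priors, which we may assume finite. Define $E_a$ as before, with $m=\lfloor4\mu\rfloor$. Markov's inequality gives $\sum_{a\in H}P_H(E_a)\geqslant1/4$. Lemma 6 with $\alpha=1/2$ gives
$$P_H(E_a)\leqslant P_{H\setminus\{a\}}(E_a)^{1/2}\,e^{ms/(2h^2)}.$$
Average over all pairs $(H,a)$ with $|H|=h$ and $a\in H$. For fixed $H\setminus\{a\}$ there are $k-h+1$ choices of $a$, and their events are disjoint. By concavity,
$$\frac1{4h}\leqslant(k-h+1)^{-1/2}e^{ms/(2h^2)},\qquad\text{so}\qquad\mu\geqslant\frac{h^2}{4s}\ln\frac{k-h+1}{16h^2}.$$
Here $h\geqslant1/(6\eta)$ and $k\geqslant512$. The logarithm is at least $\ln(k^{1/3}/2)\geqslant\frac29\ln k$. □

### 5.3 General matroids

For small $\eta$, Theorem 3(a) uses four times as many samples as Theorem 3(b). Some matroids require this factor, because they allow both a lighter and a heavier interest to be planted.

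**Theorem 6** *Fix $0<\eta\leqslant1$. There are graphic matroids, one for each rank $k\geqslant5$, on which every $\eta$-competitive mechanism has sample cost at least $(1-o(1))\,k\ln k/\psi(-\eta/2)$ at strength $1/k$, as $k\to\infty$. Here $1/\psi(-\eta/2)=(8-O(\eta))/\eta^2$.*

*Proof* Let $n=\lfloor(k-1)/2\rfloor$. The interests are the edges of a graph with the following components:

- a cycle with $n$ ordinary edges and one special edge;
- a *spine* edge whose ends are also joined by $n$ paths of length two, called *pages*;
- one further edge, if $k$ is even.

The bases are the maximal forests. Each omits exactly one cycle edge, meets every page, and contains at most one full page.

Let $\eta/2<\lambda<\ln2$. For an ordinary edge $a$ and a page $c$, define a random basis as follows. On the cycle, omit $a$ with probability $1-e^{-\lambda}$, and otherwise omit the special edge. Take one uniform edge from each page. Add the other edge of $c$ with probability $e^\lambda-1$, and otherwise add the spine. Include the further edge if it exists.

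Let $P^{a,c}$ be the prior whose weights are the inclusion probabilities of this basis. The weights total $k$, and every set $A$ weighs at most $r(A)$. Hence $\rho=\sigma=1/k$ and $\epsilon^*=0$. The edge $a$ weighs $e^{-\lambda}$, the page $c$ weighs $e^\lambda$, and every other ordinary edge or page weighs 1.

Suppose that, for some $\kappa>0$ and infinitely many $k$, the cost is at most an integer $m\leqslant(1-\kappa)k\ln k/\psi(-\eta/2)$. Since $\psi(\lambda)\leqslant\psi(-\lambda)$, we can fix $\lambda$ near $\eta/2$, and then $\alpha$ small, so that
$$\Delta_\alpha(e^{\pm\lambda})\leqslant(1+\kappa)\alpha\psi(-\eta/2).$$

Count $X$ as one more sample. For fixed $c$, the priors $P^{a,c}$ arise from one weight vector by scaling the edge $a$, and the events $\{N\leqslant m,\ a\notin S\}$ are disjoint. Apply Lemma 6, bounding $P_v(E)$ by 1. By concavity, the average over $a$ of $P^{a,c}(N\leqslant m,\ a\notin S)$ is at most
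$$n^{-\alpha}\exp\big(\alpha(1-\kappa^2)\ln k+O(1/k)\big)=o(1).$$
The same bound holds, for fixed $a$, for the average over $c$ of $P^{a,c}(N\leqslant m,\ c\subseteq S)$. Also $P^{a,c}(N>m)=o(1)$ uniformly. So for some pair $(a,c)$, the event $E=\{a\in S,\ |S\cap c|=1\}$ has probability $1-o(1)$.

Under this prior the mechanism satisfies $\eta$-DP$k$A. Summing Definition 1 over the reports in $E$ gives $\Pr(X\in c,\,E)\leqslant e^{\eta-\lambda}/k$. Every posterior is at most $e^\eta/k$, so $\Pr(X\in c,\text{ not }E)=o(1/k)$. But $\Pr(X\in c)=e^\lambda/k$. Hence $e^\lambda\leqslant e^{\eta-\lambda}+o(1)$, which contradicts $\lambda>\eta/2$. □

### 5.4 Limits of the model

**Proposition 1** *Consider the unconstrained case with $|I|>k$.*

*(a) No prior-free mechanism is 0-competitive.*

*(b) No mechanism with $N$ bounded by a constant is $\eta$-competitive for any finite $\eta$.*

*(c) If the provider also conditions on the samples, no finite $\eta$ is achievable.*

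*Proof* (a) Under the uniform prior on $\{0,\dots,k\}$, 0-DP$k$A forces $\Pr(0\in S)=k/(k+1)$. So some finite run reports $\{1,\dots,k\}$. That run has positive probability under every prior with the same support.

Now take $1/k<p_0<1$ and the other $k$ probabilities equal. Then $\rho=p_0$ and $\sigma=(1-p_0)/(k-1)$. In the notation of Lemma 1, optimality gives $\sum_{S\ni0}m_S\geqslant p_0e^{-\epsilon^*}=\sigma$. Hence $\Pr(X\neq0,\ 0\in S)\geqslant(k-1)\sigma=1-p_0$. So $0\in S$ almost surely, a contradiction.

(b) When $X$ and all samples equal $0$, some report $S$ has positive probability. Choose $j\in S\setminus\{0\}$, and let $p_j\to0$ with the other probabilities on $I$ equal. Then $\epsilon^*=0$. The quantity $p_0Q_p(S\mid0)$ stays bounded away from zero, whereas $p_jQ_p(S\mid j)\to0$.

(c) Fix a finite sample sequence and a report $S$ that can occur together when $X=0$. For $j\in S\setminus\{0\}$, the posterior ratio of $j$ to $0$ is $p_j/p_0$ times a finite constant independent of $p$. It tends to zero along the priors used in (b). □

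## 6 Related work

Client-based dummy selection was studied by Pingley et al. [12] for query interests and by Niu et al. [10] for locations, in both cases using known query probabilities. The closest work is that of Wang et al. [16], from which we take DP$k$A and the problem of minimizing its budget. Their layered construction is a form of systematic sampling [8], as is the cyclic dealing in our line 4. For password decoys, Su et al. [14] analyze independent draws from a learned model and bound the adversary's average advantage in terms of total variation distance. DP$k$A instead requires distinct dummies and a ratio bound on every report.

For a known prior, van Ommen et al. [15] study which set containing the outcome should be revealed to maximize an observer's expected loss. They identify matroids as a case where one optimality condition serves a broad class of losses. The quantities $\rho$ and $\sigma$ are classical [3], and Theorem 2 is close to standard polymatroid theory [5]. We regard it as a by-product. Our main contribution is to approach that optimum without the prior and to determine the cost of doing so.

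Karger [7] shows that random samples of a matroid contain proportionally many disjoint bases, and Theorem 1(d) is a bound of that type. A high-probability statement of this kind does not control the posterior after a rare report, which is the purpose of Lemmas 3 and 4. Amir, Angel and Holroyd [1] partition random colored points into permitted families in a translation-invariant way. Their idea of grouping a random stream symmetrically is related to our pool.

Combinatorial Bernoulli factories [9] produce a random set with prescribed inclusion probabilities from coins of unknown bias. Paes Leme and Niazadeh [11] recently did so with a number of flips polynomial in the dimension and in the inverse distance to the boundary. These factories match marginals exactly, but they are not asked to contain and hide a given input. Proposition 1(a) uses the argument of [9] that the possible runs depend only on the support.

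Several of our tools are standard. These include Poisson embedding for urn problems [6], the summation by parts behind the polymatroid greedy algorithm [5], Stein-type integration by parts for gamma laws, and Hölder-type strong converses in the spirit of Arimoto [2].

## 7 Conclusion

The optimal privacy budget of DP$k$A can be approached, for every report and under any matroid constraint, by a client that has only hidden independent samples of the prior. In the unconstrained case, as $k\to\infty$ with $\eta$ bounded, the greedy pool has the optimal high-probability sample cost, including the leading constant. Our guarantee is for one query with fresh samples. It remains open how far samples can be shared among several queries of one user.
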